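# Limits of Complete SPARQL Containment Solving on Finite Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

The solver SpeCS reduces SPARQL query containment to first-order validity, and its completeness proof builds counterexamples that may be infinite. We ask which operators can be added to positive SPARQL if a complete reduction is to exist for finite datasets. An operator is a domain-independent first-order formula that may be applied to arbitrary patterns and to tuples of variables.

We classify all equality-free operators, applied outside `graph`. Suppose first that applications are not nested and that the super-query does not project their results. Then containment is $\Pi_2^p$-complete if every operator is a Boolean combination of conjunctive queries, and is not recursively enumerable otherwise. With nesting and projection, containment and subsumption are decidable if the operators need to negate only closed conjunctive queries, and are not recursively enumerable otherwise.

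If operators may use equality and may be applied inside `graph`, then finite and unrestricted containment coincide exactly when every operator is a union of conjunctive queries with inequalities.

## 1. Introduction

A query $Q_1$ is *contained* in a query $Q_2$ if, on every dataset, each answer of $Q_1$ is an answer of $Q_2$. It is *subsumed* by $Q_2$ if each of its answers extends to an answer of $Q_2$. The solver SpeCS translates both problems into first-order logic. Spasić and Vujošević Janičić [1] study the soundness and completeness of this translation, and propose covering more of the language while keeping both properties.

Their completeness argument turns a model into a dataset by the Löwenheim–Skolem theorem, so the dataset may be infinite. Stored datasets are finite, and Figure 1 shows that the difference matters. By Trakhtenbrot's theorem [2], no other translation can repair this for a language as expressive as first-order logic.

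```
Q1: select * { { ?u :r ?v }
      diff { { ?a :r ?b } diff { ?b :r ?c } }
      diff { { ?x :r ?y . ?y :r ?z } diff { ?x :r ?z } } }

Q2: select * { { ?u :r ?v }
      diff { { ?u :r ?v } diff { ?w :r ?w } } }
```

*Figure 1. $Q_1$ returns all edges if `:r` is transitive and every edge can be continued. $Q_2$ returns all edges if there is a loop. Containment holds on finite datasets and fails on $(\mathbb N,<)$.*

Earlier work locates the boundary for particular constructs. Containment of positive queries is decidable [3]. For well-designed patterns with `optional`, subsumption is decidable, while containment becomes undecidable once the super-query has a projection [4, 5]. This is why [1] excludes such projections. Satisfiability of general patterns [6] and subsumption of weakly well-designed patterns [7] are undecidable. Negation with one free variable is decidable, but not in the presence of inequalities [8]. Inclusions between conjunctive queries are studied as queries in their own right in [9]. Abstract characterizations of first-order fragments, based on compactness, invariance or interpolation, appear in [10, 11].

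In this paper, we let the added construct range over all first-order operators. We know of no earlier classification of this kind. Equality-free operators, applied outside `graph`, fall into the three classes of Table 1. Thus, for unnested applications, forbidding projection in the super-query makes room for exactly the Boolean combinations of conjunctive queries. Subsumption tolerates strictly fewer operators. Inside `graph`, every operator that adds expressive power separates finite from unrestricted containment, whether or not it uses equality.

| Operator | Example | Containment (no nesting, results not projected in the super-query) | Subsumption, or containment with projection |
|---|---|---|---|
| uncorrelated | $R(x)\wedge\neg\exists y\,S(y)$ | $\Pi_2^p$-complete | decidable |
| shallow, not uncorrelated | $R(x)\wedge\neg S(x)$ | $\Pi_2^p$-complete | not r.e. |
| not shallow | relational division | not r.e. | not r.e. |

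*Table 1. Equality-free operators on finite datasets. The classes are given in Definition 2.4, and "r.e." means recursively enumerable.*

The main step shows that one application of *any* equality-free operator that is not shallow can test an inclusion between two patterns, or its negation. We rely on Rossman's preservation theorem [12] and on a tiling theorem of Gurevich and Koryakov [13]. Our operators act on tuples, like vectorized quantifiers [14], so fragments that limit the number of variables under a negation [8] lie outside the classification.

**Overview of the paper.** Section 2 defines the languages and problems. Section 3 shows that an equality-free operator either has a normal form or models an inclusion test or a difference. Section 4 proves the classification. Section 5 treats `graph` and operators with equality. Section 6 concludes.

## 2. SPARQL with Operators and Query Containment Problem

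### 2.1. Positive patterns

A *dataset* is a countable set of RDF triples, each tagged with the default graph or with the IRI of a named graph. The names of a dataset are the IRIs that occur as tags.

**Definition 2.1 (Positive pattern).** Positive patterns are built from triple patterns and the empty pattern by:

- join $P\,.\,P'$;
- `union` of patterns with the same variables;
- `filter`;
- projection $\pi_X(P)$, that is, a subquery;
- `graph i {P}` and `graph ?x {P}`.

A filter is a Boolean combination of equalities and `isliteral` tests on expressions built from constants, variables of the pattern and `datatype`.

We use the set semantics of [1], without `from` clauses. Subqueries are evaluated on the active graph, as in the SPARQL standard. Every answer of $P$ binds all variables of $P$, so we regard the set $[\![P]\!]^D$ of answers on $D$ as a relation. We identify $P$ with the query `select * {P}`, and with this relation when $D$ is clear. A pattern without variables is *Boolean*.

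Positive patterns are closed under definitions by unions of conjunctive queries (UCQs): take renamed copies, join them, filter, project and form the union. They also define fixed finite relations on IRIs. Indeed, `?x :is :const filter(?x = c)` defines $\{c\}$ on every graph containing the triple `c :is :const`. In each construction below, $\mathit{Init}$ is the join of these ground triples for all IRIs $c$ used in this way.

### 2.2. Operators

An *instance* $I$ is a countable set of facts over symbols $R_1,\dots,R_m$ of positive arities $r_1,\dots,r_m$. The elements occurring in its facts form the set $\mathrm{adom}(I)$.

**Definition 2.2 (Operator, application).** An *operator* is a constant-free first-order formula $o(x_1,\dots,x_r)$ over $R_1,\dots,R_m$, with $r\ge0$, that is domain independent. This means that the set $o(I)$ of satisfying tuples is the same for every nonempty universe containing $\mathrm{adom}(I)$. In particular, $o(I)\subseteq\mathrm{adom}(I)^r$. The operator is *equality-free* if the symbol $=$ does not occur in it.

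Let $d\ge1$, and let each pattern $P_i$ have $dr_i$ variables. Read in blocks of length $d$, their answers form an instance $I$ whose elements are $d$-tuples of terms. The *application* $o[P_1,\dots,P_m]$ of *dimension* $d$ is a pattern with $dr$ variables whose answers are $o(I)$.

For example, `diff` corresponds to $R(x,y)\wedge\neg S(x)$, where the block $x$ holds the shared variables. The construct `optional` is not an operator, because its answers have different domains. Its two branches are a join and a `diff`.

**Definition 2.3 (Classes of queries).** Let $O$ be a finite set of operators. An *$O$-query* is built by the constructs of Definition 2.1 and applications of members of $O$. It is

- *global* if no application occurs inside `graph`;
- *flat* if it is global and no application occurs inside another;
- *unprojected* if it is flat and no application occurs inside a projection.

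Our conjunctive queries (CQs) may contain equalities and need not mention every free variable.

**Definition 2.4 (Shallow and uncorrelated operators).** An operator is *shallow* if, on finite instances, it is equivalent to a Boolean combination of CQs. It is *uncorrelated* if, on finite instances, it is equivalent to
$$\bigvee_i\big(\alpha_i(\bar x)\wedge\neg\beta_i\big),$$
where each $\alpha_i$ is a CQ that places $\bar x$ in the active domain and each $\beta_i$ is a UCQ without free variables. We call these formulas *normal forms*.

### 2.3. Containment, subsumption and completeness

**Definition 2.5 (Containment, subsumption).** $Q_1$ is *contained* in $Q_2$ if $[\![Q_1]\!]^D\subseteq[\![Q_2]\!]^D$ for every finite dataset $D$. It is *subsumed* by $Q_2$ if, for every finite $D$, each member of $[\![Q_1]\!]^D$ has an extension in $[\![Q_2]\!]^D$. Either relation is *finitely controllable* on a class of pairs if, whenever it holds, it also holds over all countable datasets.

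A sound and complete computable reduction to first-order validity makes the relation recursively enumerable. Finite counterexamples can always be enumerated. Hence such a reduction exists exactly when the relation is decidable, and an undecidable containment or subsumption problem is not r.e.

A direct translation of the semantics, such as the formula $\Psi$ of [1], also describes infinite datasets. It can be complete on finite datasets only if the relation is finitely controllable.

## 3. Modeling Inclusion and Difference by One Operator

In this section $o$ is an equality-free operator with $r$ free variables. We fix $k\ge1$ at least as large as its quantifier rank. All instances and datasets are finite.

### 3.1. Pointed instances

A *pointed instance* is a pair $A=(I,\bar a)$ with $\bar a\in\mathrm{adom}(I)^r$. We say that $o$ *holds in* $A$ if $\bar a\in o(I)$. We write $A\to B$ if there is a homomorphism that respects the distinguished tuples, and $A\leftrightarrow B$ if there are such homomorphisms both ways. The same notation applies to instances without distinguished tuples.

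For a surjection $f:U\to\mathrm{adom}(I)$, let $f^{-1}(I)=\{R(\bar u): R(f(\bar u))\in I\}$. Since $o$ is equality-free, induction on formulas gives
$$\bar u\in o(f^{-1}(I))\iff f(\bar u)\in o(I). \tag{1}$$

Call $A$ *proper* if the entries of $\bar a$ are distinct. Every $A$ has a proper version $A^*$. Its instance is $f^{-1}(I)$, where $f$ is the projection from $\mathrm{adom}(I)\times\{0,\dots,r\}$, and its tuple is $((a_1,1),\dots,(a_r,r))$. By (1), $o$ has the same value in $A$ and $A^*$. Also, $A\to B$ implies $A^*\to B^*$.

For proper $A$ and $B$, form $A\oplus B$ by taking disjoint copies and identifying the distinguished tuples entry by entry. Write $nA$ for the sum of $n$ copies of $A$.

Let $\equiv_k$ denote agreement on all formulas of quantifier rank at most $k$, evaluated on the active domain. It has finitely many classes, each of them first-order definable. Standard Ehrenfeucht–Fraïssé arguments show that $\oplus$ and $*$ respect $\equiv_k$, and that
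$$nA\equiv_k kA\qquad\text{for all } n\ge k. \tag{2}$$

### 3.2. Normal forms

Rossman [12] proved that a first-order sentence preserved under homomorphisms between finite structures is equivalent, on finite structures, to a UCQ. The same follows for a formula $\psi(\bar x)$. Apply the theorem to $\exists\bar x\,(M(\bar x)\wedge\psi(\bar x))$ with a new symbol $M$, and then replace each atom $M(\bar z)$ by $\bar z=\bar x$.

The next lemma is a corollary of that theorem, for which we claim no novelty. The congruence in its proof is of the kind used in [15].

**Lemma 3.1.** *The operator $o$ is shallow if and only if it has the same value in $A$ and $B$ whenever $A\leftrightarrow B$.*

*Proof.* ($\Rightarrow$) CQs are preserved under homomorphisms.

($\Leftarrow$) For proper $A,B$, write $A\approx B$ if $o$ has the same value in $A\oplus C$ and $B\oplus C$ for every proper $C$. This is a congruence for $\oplus$. It contains $\equiv_k$, so it has finitely many classes. By hypothesis it also contains $\leftrightarrow$.

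Since $A\oplus A\leftrightarrow A$, the classes $[A]$ form a semilattice, ordered by $s\le t$ iff $s\oplus t=t$. If $A\to B$, then $A\oplus B\leftrightarrow B$, and so $[A]\le[B]$. The class of $A$ determines the value of $o$: if $A\approx B$, then $o$ has the same value in $A$, $A\oplus A$, $A\oplus B$, $B\oplus B$ and $B$.

For each class $s$, let $U_s$ consist of all pointed instances $A$ with $s\le[A^*]$. This set is a union of $\equiv_k$-classes, so it is first-order definable. It is also closed under homomorphisms. By Rossman's theorem, a UCQ defines it. The sets $U_s$ that contain $A$ determine $[A^*]$, and hence the value of $o$ in $A$. So $o$ is a Boolean combination of these UCQs. ∎

The following lemma gives a witness for a shallow operator that is not uncorrelated.

**Lemma 3.2.** *If $o$ is shallow but not uncorrelated, then there are instances $I\leftrightarrow J$, a homomorphism $h:I\to J$ and a tuple $\bar a\in o(I)$ with $h(\bar a)\notin o(J)$.*

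*Proof.* Suppose that $o$ is shallow and that no such witness exists. Let $\Gamma$ be a finite set of CQs of which $o$ is a Boolean combination. Add to $\Gamma$ all CQs saying that some $x_j$ occurs in a given position of a given relation.

For a pointed instance $A$, let $\gamma_A$ be the conjunction of the members of $\Gamma$ true in $A$. Only finitely many such conjunctions exist. Let $A^\circ$ be the canonical pointed instance of $\gamma_A$, with equated variables identified. It satisfies $\gamma_A$ and maps to $A$. Hence $A^\circ$ and $A$ satisfy the same members of $\Gamma$.

For an instance $I$, let $\delta_I$ be the conjunction that records the truth value in $I$ of every sentence $\exists\bar x\,\gamma_B$. We claim that $o$ is equivalent to the finite disjunction
$$\bigvee\{\gamma_A\wedge\delta_I : A=(I,\bar a),\ \bar a\in o(I)\}. \tag{3}$$
This formula has the form required of an uncorrelated operator, and $o$ clearly implies it.

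Conversely, let $B=(J,\bar b)$ satisfy the disjunct of $A=(I,\bar a)$. Let $I^\circ$ and $J^\circ$ be the instances underlying $A^\circ$ and $B^\circ$. Every conjunct of $\gamma_A$ occurs in $\gamma_B$, so there is a homomorphism $g:A^\circ\to B^\circ$. Since $J$ satisfies both $\exists\bar x\,\gamma_B$ and $\delta_I$, we have $J^\circ\to I$.

Let $A'$ be $A^\circ$ with a disjoint copy of $J^\circ$ added. Then $A^\circ\to A'\to A$. So $A'$ and $A$ satisfy the same members of $\Gamma$, and $o$ holds in $A'$.

The map $g\cup\mathrm{id}$ is a homomorphism from $A'$ to $B^\circ$, and $I^\circ\sqcup J^\circ\leftrightarrow J^\circ$. As no witness exists, $o$ holds in $B^\circ$, and therefore in $B$. ∎

### 3.3. Transforming patterns into instances

A positive pattern cannot delete part of an instance when a tuple enters a relation $S$. It can, however, add facts until that part duplicates another part. By (1), the operator cannot distinguish this from deletion.

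Let $X$ and $Y$ be instances whose elements are IRIs, and put $C=\mathrm{adom}(X)\cap\mathrm{adom}(Y)$. Let $h:Y\to X$ be a homomorphism that fixes $C$ pointwise. For a set $T$, define
$$W(T)=X\cup\bigcup_{t\in T}Y_t,$$
where $Y_t$ is $Y$ with every element $y\notin C$ renamed to a new element $y_t$.

**Lemma 3.3.** *From positive patterns $T$ and $S$ with two variables each, one can compute positive patterns that define, in dimension 3, an instance $Z$ with the following property. On every dataset satisfying $\mathit{Init}$,*
$$Z=f^{-1}\big(W(T\setminus S)\big),$$
*where $f$ is defined on $\mathrm{adom}(W(T))$, sends $y_t$ to $h(y)$ for $t\in T\cap S$, and fixes all other elements.*

*Proof.* Encode $x\in\mathrm{adom}(X)$ by $(x,x,x)$. For $t=(t_1,t_2)$, encode $y_t$ by $(y,t_1,t_2)$. The relations of $W(T)$ are then UCQs in $T$ and fixed finite relations. The relation
$$\rho=\{(u,u):u\in\mathrm{adom}(W(T))\}\ \cup\ \{(y_t,h(y)): y\in\mathrm{adom}(Y)\setminus C,\ t\in T\cap S\}$$
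is a UCQ in $T$, $S$ and fixed finite relations. So are the relations of
$$Z=\{R(u_1,\dots,u_n):\ \exists\bar w\ \big(R(\bar w)\in W(T)\wedge\textstyle\bigwedge_j\rho(u_j,w_j)\big)\}.$$

The map $f$ is a homomorphism from $W(T)$ to $W(T\setminus S)$ that fixes the latter pointwise. In particular, it is surjective. We have $\rho(u,f(u))$ for every $u$, and $\rho(u,w)$ implies $f(u)=f(w)$.

If $R(\bar u)\in Z$ with witness $\bar w$, then $R(f(\bar u))=R(f(\bar w))$ belongs to $W(T\setminus S)$. Conversely, if $R(f(\bar u))\in W(T\setminus S)$, then $\bar w=f(\bar u)$ witnesses $R(\bar u)\in Z$. ∎

We write $o[Z]$ for the application of $o$ to these patterns.

**Lemma 3.4 (Inclusion).** *Suppose that $o$ is not shallow. From $T$ and $S$ as above, one can compute a filtered application $\mathit{Test}(T,S)$ of $o$ whose only possible answer is a tuple independent of $T$ and $S$. One of the following holds for all $T,S$ and all datasets satisfying $\mathit{Init}$:*

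- *(+) $\mathit{Test}(T,S)$ is nonempty iff $T\subseteq S$;*
- *(−) $\mathit{Test}(T,S)$ is nonempty iff $T\not\subseteq S$.*

*Proof.* By Lemma 3.1, $o$ has different values in some $A\leftrightarrow B$. Passing to $A^*$ and $B^*$, we may assume that both are proper. Put $G=kA\oplus kB$. The value of $o$ in $G$ differs from its value in one of $A$ and $B$. By symmetry, let this be $A$.

Let $X$ and $Y$ be the instances underlying $A$ and $G$, named so that they share the distinguished tuple $\bar a$ and no other element. Since $B\to A$, there is a homomorphism $h:Y\to X$ fixing $\bar a$. Take $Z$ from Lemma 3.3. Let $\mathit{Test}(T,S)$ be $o[Z]$, filtered to the code of $\bar a$.

By (1), this pattern is nonempty iff $o$ holds in $(W(T\setminus S),\bar a)$. Put $n=|T\setminus S|$. If $n=0$, this pointed instance is $A$. If $n\ge1$, it is
$$A\oplus nG=(nk+1)A\oplus nkB,$$
which is $\equiv_k G$ by (2). So (+) holds if $o$ is true in $A$, and (−) holds otherwise. ∎

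**Lemma 3.5 (Difference).** *Suppose that $o$ is shallow but not uncorrelated. From $T$ and $S$ as above, one can compute a filtered application $\mathit{Diff}(T,S)$ of $o$ whose answers are in bijection with $T\setminus S$ on every dataset satisfying $\mathit{Init}$.*

*Proof.* Take $I,J,h,\bar a$ from Lemma 3.2, with disjoint active domains. Lemma 3.1 shows that $r\ge1$. Apply Lemma 3.3 with $X=J$ and $Y=I$. Filter $o[Z]$ to the tuples of the form
$$\bar a_t=((a_1,t_1,t_2),\dots,(a_r,t_1,t_2)).$$
Answers lie in the active domain, so only $t\in T$ can occur. By (1), $\bar a_t$ is an answer iff $o$ holds in $(W(T\setminus S),f(\bar a_t))$.

If $t\in S$, this pointed instance is homomorphically equivalent to $(J,h(\bar a))$, since $h$ maps every copy of $I$ into $J$. By Lemma 3.1, $o$ fails in it.

If $t\notin S$, it is homomorphically equivalent to $(I,\bar a)$, since $J$ and the other copies of $I$ map into $I$. So $o$ holds in it. ∎

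## 4. Completeness on Finite Datasets

### 4.1. Small counterexamples

The upper bounds adapt the small-model argument for $\exists^*\forall^*$ sentences. Given a countable dataset $D$, say that $F\subseteq D$ *secures* a statement if the statement holds for every $D'$ with $F\subseteq D'\subseteq D$.

Consider three properties of a query $P$. In each, "small" means of size at most a bound computable from $P$.

- **(A)** For every $D$ and $\mu\in[\![P]\!]^D$, a small set secures $\mu\in[\![P]\!]^{D'}$.
- **(N)** For every $D$ and $\mu\notin[\![P]\!]^D$, a small set secures $\mu\notin[\![P]\!]^{D'}$.
- **(U)** For every $D$, a small set secures $[\![P]\!]^{D'}\subseteq[\![P]\!]^D$.

Property (U) implies (N).

**Lemma 4.1.** *Fix $O$.*

1. *If all operators are shallow and in normal form, then flat queries satisfy (A) and unprojected queries satisfy (N). The bounds are linear in the size of the query.*
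2. *If all operators are uncorrelated and in normal form, then global queries satisfy (A) and (U).*

*Proof.* Positive patterns are monotone, so they satisfy (U) with $F=\varnothing$. They satisfy (A) with at most one triple for each triple pattern and each occurrence of `graph ?x`.

Taking unions of securing sets shows that join, union and filter preserve all three properties. Projection preserves (A) and (U). It remains to consider applications.

(1) Whether a fixed $\mu$ answers $o[P_1,\dots,P_m]$ depends on the truth values at $\mu$ of a fixed finite set of CQs over the arguments. The arguments are positive, so a false CQ stays false on every subset of $D$. A true CQ uses a bounded number of answers of the arguments, and we secure each of them by (A). This gives both (A) and (N).

(2) Let $o$ be $\bigvee_i(\alpha_i\wedge\neg\beta_i)$, and assume inductively that the arguments satisfy (A) and (U). Let $F$ contain the sets given by (U) for the arguments. For each $\beta_i$ true on $D$, add sets securing the argument answers used by one match of $\beta_i$.

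For $F\subseteq D'\subseteq D$, the arguments on $D'$ are contained in those on $D$, and every $\beta_i$ keeps its truth value. This gives (U). For (A), secure in addition one match of an $\alpha_i$ whose disjunct produces $\mu$. ∎

**Lemma 4.2.** *Containment is decidable and finitely controllable for pairs in which $Q_1$ satisfies (A) and $Q_2$ satisfies (N). The same holds for subsumption if $Q_2$ satisfies (U).*

*Proof.* Given a countable counterexample $(D,\mu)$, the union of the two securing sets is a counterexample of computably bounded size.

Query evaluation is unaffected by injective renamings that preserve the kind of each term, the constants of the queries and the datatype function. Up to such renamings, the datasets of bounded size form a finite computable list, which can be searched. ∎

### 4.2. Tilings

A *domino system* $\Delta$ is a finite set of tiles with horizontal and vertical compatibility relations. Gurevich and Koryakov [13] proved the following.

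> No decidable set of domino systems contains every system that has a periodic tiling and contains only systems that tile $\mathbb N^2$.

Our encoding follows the usual approach, as in [7]. For binary relations $H$ and $V$, define
$$T_{H,V}=\{(y,z):\exists x\ H(x,y)\wedge V(x,z)\},$$
$$S_{H,V}=\{(y,z):\exists w,y',z'\ V(y,w)\wedge H(z,w)\wedge H(y,y')\wedge V(z,z')\}.$$

**Lemma 4.3.** *If $T_{H,V}\subseteq S_{H,V}\neq\varnothing$, then there is a map $p$ on $\mathbb N^2$ with $H(p(i,j),p(i+1,j))$ and $V(p(i,j),p(i,j+1))$ for all $i,j$.*

*Proof.* We define $p$ on the diagonals $i+j=n$ for $n\ge1$, keeping every consecutive pair $(p(i+1,j),p(i,j+1))$ in $S_{H,V}$. For $n=1$, use any member of $S_{H,V}$.

Given diagonal $n$, let $p(i+1,j+1)$ be the witness $w$ of the consecutive pair $(p(i+1,j),p(i,j+1))$. Let $p(n+1,0)$ be the witness $y'$ of the pair with $j=0$. Let $p(0,n+1)$ be the witness $z'$ of the pair with $i=0$.

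All required edges from diagonal $n$ to diagonal $n+1$ are now present. So the new consecutive pairs lie in $T_{H,V}$, and hence in $S_{H,V}$. Finally, shift the coordinates by $(1,0)$ to avoid the undefined origin. ∎

Given $\Delta$, call a term $x$ a *cell* if the default graph contains `x :tile t` for some tile $t$. Let $H$ and $V$ be the relations `:right` and `:up`, restricted to cells. Fix distinct IRIs $c_1,c_2$, and take positive patterns for
$$T_\Delta=T_{H,V}\cup\{(c_1,c_2)\},\qquad S_\Delta=S_{H,V}.$$
Let $\mathit{Bad}$ be the Boolean positive pattern saying that some $H$-edge joins horizontally incompatible tiles or some $V$-edge joins vertically incompatible tiles. A finite dataset is *good* if it satisfies $\mathit{Init}$ and $T_\Delta\subseteq S_\Delta$, and does not satisfy $\mathit{Bad}$.

**Lemma 4.4.** *It is undecidable whether $\Delta$ has a good dataset.*

*Proof.* A periodic tiling gives a tiled torus with both periods at least 2. Name its cells $(1,0)$ and $(0,1)$ by $c_1$ and $c_2$, and add the triples of $\mathit{Init}$. The resulting dataset is good.

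Conversely, a good dataset satisfies the hypothesis of Lemma 4.3. Choosing one tile of each cell $p(i,j)$ gives a tiling of $\mathbb N^2$. The theorem of Gurevich and Koryakov now applies. ∎

### 4.3. Containment

**Theorem 4.5 (Unprojected super-queries).** *Let $O$ be a finite set of equality-free operators. Consider containment of a flat $O$-query in an unprojected $O$-query.*

1. *If every operator is shallow, the problem is $\Pi_2^p$-complete. It is finitely controllable once the operators are written in normal form.*
2. *Otherwise, it is not r.e. This holds even when each query is a join of ground triples with one filtered application of dimension 3.*

*Proof.* (1) Passing to normal forms changes no answer on finite datasets. Lemmas 4.1 and 4.2 then give finite controllability and counterexamples of linear size.

To refute containment, guess such a dataset and a mapping. Guess also the values of the variables that $Q_1$ projects away above its applications. Both membership claims are now Boolean combinations of membership claims for positive patterns and for CQs over positive patterns. An NP oracle decides each of these, so the problem is in $\Pi_2^p$.

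For hardness, take a quantified propositional formula $\forall\bar p\,\exists\bar q\,\varphi$. Let $\mathit{Bit}(\bar v)$ make the variables $\bar v$ range over two fixed IRIs, and write $\varphi$ as a filter. The formula is true iff $\mathit{Init}\,.\,\mathit{Bit}(\bar p)$ is contained in $\pi_{\bar p}(\mathit{Bit}(\bar p,\bar q)\ \mathtt{filter}\ \varphi)$. Neither query contains an application.

(2) Take $\mathit{Test}$ from Lemma 3.4 for an operator that is not shallow. Let $T_0$ define $\{(c_1,c_2)\}$, and put $S_0=T_0\,.\,\mathit{Bad}$. Under $\mathit{Init}$, the inclusion $T_0\subseteq S_0$ holds iff $\mathit{Bad}$ does. Using the same output variables, define
$$Q=\mathit{Init}\,.\,\mathit{Test}(T_\Delta,S_\Delta),\qquad Q'=\mathit{Init}\,.\,\mathit{Test}(T_0,S_0).$$
In case (+), the counterexamples to containment of $Q$ in $Q'$ are exactly the good datasets. In case (−), the same holds for containment of $Q'$ in $Q$. By Lemma 4.4 the problem is undecidable, and hence not r.e. ∎

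Two small instances are often enough to apply the theorem. The test "$R$ is transitive" separates $\{R(a,a)\}$ from $\{R(a,a),R(b,c),R(c,e)\}$. Division of $R$ by $S$ returns $a$ on $\{R(a,b),S(b)\}$, but not after $S(c)$ is added. Both pairs are homomorphically equivalent, the second with $a$ fixed. So both operators fall under part (2).

### 4.4. Subsumption and projection

**Theorem 4.6 (Subsumption and general super-queries).** *Let $O$ be a finite set of equality-free operators.*

1. *If every operator is uncorrelated, then containment and subsumption of global $O$-queries are decidable. Both are finitely controllable once the operators are written in normal form.*
2. *Otherwise, neither subsumption of unprojected $O$-queries nor containment of flat $O$-queries is r.e. This holds even with at most one application in each query.*

*Proof.* (1) Apply Lemma 4.1(2) and Lemma 4.2.

(2) If some operator is not shallow, use the queries of Theorem 4.5(2). They have the same variables, so containment and subsumption coincide for them.

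Otherwise, some operator is shallow but not uncorrelated. Take $\mathit{Diff}$ from Lemma 3.5, and let $K$ define one fixed tuple on the variables of $\mathit{Diff}$. Put
$$Q_1=\mathit{Init},\qquad Q_2=\mathit{Diff}(T_\Delta,S_\Delta)\ \mathtt{union}\ (K\,.\,\mathit{Bad}).$$
A finite dataset makes $Q_1$ true and $Q_2$ empty exactly when it is good. Hence $\Delta$ has no good dataset iff $Q_1$ is subsumed by $Q_2$. This in turn holds iff $Q_1$ is contained in $\pi_\varnothing(Q_2)$. Lemma 4.4 completes the proof. ∎

In particular, the decidability of subsumption for well-designed `optional`, which [1] quotes from [5], does not extend to `diff` applied to positive patterns.

## 5. Dealing with Operator `graph`

Inside `graph ?x`, an application is evaluated once for each named graph. Even an emptiness test then acts as a negation with a free variable. This allows a classification of all operators, including those with equality. Here the names of the dataset are not fixed in advance.

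An operator is *monotone* on a class of instances if $I\subseteq J$ implies $o(I)\subseteq o(J)$ within that class. The next lemma combines unary negation with an inequality, a known source of undecidability [8].

**Lemma 5.1.** *If some $o\in O$ is not monotone on finite instances, then containment of $O$-queries is neither r.e. nor finitely controllable.*

*Proof.* Take finite instances $I\subseteq J$ on IRIs and a tuple $\bar a\in o(I)\setminus o(J)$. For a Boolean positive pattern $P$, use the arguments $R_i^I\ \mathtt{union}\ (R_i^J\,.\,P)$. Apply $o$, filter to $\bar a$, and project away all variables. Call the result $\mathit{Not}(P)$. On an active graph satisfying $\mathit{Init}$, the arguments define $J$ if $P$ is true and $I$ otherwise. So there $\mathit{Not}(P)$ is true iff $P$ is false.

Given $\Delta$, we now represent cells by named graphs. Let $\mathit{Cell}$ be the join of $\mathit{Init}$ with the union of the ground triples `:me :tile t` over all tiles $t$. Define

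```
H(x,y) = graph ?x { Cell . :me :right ?y } . graph ?y { Cell }
V(x,y) = graph ?x { Cell . :me :up ?y }    . graph ?y { Cell }
Next   = π∅( :me :right ?y . graph ?y { Cell } .
             :me :up ?z    . graph ?z { Cell } )
Split  = π∅( H(x,y) . V(y,w) . V(x,z) . H(z,v) filter(!(?w = ?v)) )

Q1 = π∅( graph ?x { Cell } )
Q2 = π∅( graph ?x { Cell . Not(Next) } ) union Split union Bad
```

As before, $\mathit{Bad}$ detects adjacent incompatible tiles, which are now read from the graphs of the two cells.

Suppose that $Q_1$ is true and $Q_2$ is false on a countable dataset. Then a cell exists, and every cell has an $H$-successor and a $V$-successor. So $T_{H,V}\ne\varnothing$. Since $\mathit{Split}$ is false, we also have $T_{H,V}\subseteq S_{H,V}$. Lemma 4.3 and the falsity of $\mathit{Bad}$ give a tiling of $\mathbb N^2$.

Conversely, a tiling gives a countable counterexample with one named graph for each position. A periodic tiling gives a finite counterexample. By the theorem of Gurevich and Koryakov, containment is undecidable, and hence not r.e.

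If containment were finitely controllable, then $\Delta$ would tile $\mathbb N^2$ iff a finite counterexample exists. The set of systems that tile would then be r.e. Its complement is r.e. by König's lemma, so the set would be decidable. This contradicts the same theorem. ∎

**Theorem 5.2 (Maximality of positive patterns).** *Let $O$ be a finite set of operators, possibly with equality. Containment of all $O$-queries is finitely controllable if and only if every operator is equivalent, on all instances, to a UCQ with inequalities. In that case every $O$-query is equivalent to a positive pattern.*

*Proof.* ($\Rightarrow$) Let $o\in O$. By Lemma 5.1, it is monotone on finite instances.

Store a fact $R_i(u_1,\dots,u_{r_i})$ as the triples $(w,p_{ij},u_j)$, with a fresh subject $w$ and fixed predicates $p_{ij}$. A positive pattern $P_i$ reads these facts back. Let $P_i'$ do the same with a second family of predicates. By monotonicity, $o[P_1,\dots,P_m]$ is contained in
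$$o[P_1\ \mathtt{union}\ P_1',\ \dots,\ P_m\ \mathtt{union}\ P_m'].$$
Finite controllability extends this containment to countable datasets. Any two countable instances $I\subseteq J$ can be stored in this way, so $o$ is monotone on countable instances.

The rest is the classical compactness argument. Let $\bar a\in o(I)$, and regard the elements of $I$ as constants. By monotonicity and domain independence, the facts of $I$ and the inequalities between its distinct elements imply $o(\bar a)$ in countable structures. By the Löwenheim–Skolem theorem, they imply it in all structures.

By compactness, finitely many of these facts and inequalities suffice. Add facts of $I$ so that every element mentioned, including those of $\bar a$, occurs in a fact. This yields a CQ with inequalities that holds at $(I,\bar a)$ and implies $o$. Thus $o$ is equivalent to the disjunction of all such CQs. A second use of compactness gives a finite subdisjunction.

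($\Leftarrow$) An operator equivalent to a UCQ with inequalities is monotone. By the argument just given, it is a finite union of CQs with inequalities in which every variable occurs in a relational atom. Its applications can therefore be written with renamed copies of the arguments, joins, filters, projections and unions. So every $O$-query is equivalent to a positive pattern. Positive patterns satisfy (A) and (U), and Lemma 4.2 applies. ∎

## 6. Conclusions and Further Work

We classified the equality-free first-order operators that admit a sound and complete solver on finite datasets when applied outside `graph`. For flat queries with an unprojected super-query, they are the Boolean combinations of conjunctive queries. For subsumption, or with arbitrary projection and nesting, they are those that need only uncorrelated negation. Once operators may occur inside `graph`, positive SPARQL has no proper finitely controllable extension by first-order operators.

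Two questions remain open. First, Theorems 4.5 and 4.6 do not cover operators with equality, because such operators can detect the duplicates introduced in Lemma 3.3. A natural conjecture is that the theorems remain true when the normal forms may contain inequalities. Second, our lower bounds use unions inside the arguments of an operator. We do not know the classification when the arguments are conjunctive queries without disjunctive filters.
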